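# A short proof that model predictive control can outperform sample average approximation in inventory optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Keehan, Philpott and Anderson compared sample average approximation (SAA) with model predictive control (MPC) for a seller who faces a convex holding cost and independent, identically distributed, nonnegative prices with finite mean. They showed that MPC does at least as well out of sample if, at every inventory level up to the initial one, the marginal holding cost is at least the discounted partial expectation of the price above the SAA critical price. We prove this in a few lines by reindexing the reward series and running both policies on the same prices. The proof uses no dynamic programming equation and no derivative of a value function, and it does not need the price to have a density. We also give short proofs of their formula for the optimal policy and of their divergence result for exponential prices with a quadratic holding cost.

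## 1 Introduction

When the distributions in a multistage stochastic optimization problem are known only through samples, there are two natural ways to plan. Sample average approximation (SAA) optimizes against the empirical distribution, and can need many samples when there are many stages [3]. Model predictive control (MPC), in its simplest form, replaces each future random variable by the sample mean and plans again at every stage. Although MPC discards information, it sometimes earns more under the true distribution.

Keehan, Philpott and Anderson [1] studied this effect in a model where a fixed stock is sold at random prices. They observed that MPC always sells at least as much as SAA from a given inventory level. Their main comparison theorem [1, Proposition 7] gives a condition on the sample under which MPC also earns at least as much.

Their proof has three parts. It shows that the out-of-sample value functions are differentiable and computes the derivatives. It then compares the derivative of the MPC value with that of a policy which follows SAA for one stage. Finally it passes from one stage to infinitely many by induction and a limit. A later version of the paper [2, Proposition 3] obtains the comparison from a general theorem on switching between policies, whose hypothesis is again an inequality between value functions. We ask:

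> *Can the comparison be read directly from the two inventory paths?*

It can. Subtract from the holding cost the discounted revenue that SAA would expect from the same stock in the next stage. The condition in [1] says precisely that this net cost is nondecreasing in the stock. Since MPC always holds at most as much stock as SAA, the theorem follows.

The devices we use are familiar. Moving a next-stage term into the current holding cost is standard in inventory theory and is associated with Veinott [4]. Treating stock one unit at a time is the approach of Muharremoglu and Tsitsiklis [5]. The equation for the critical price is that of the classical asset-selling problem [6], and David and Levi [7] treat the sale of several units with holding costs. Russo, Zeevi and Zhang [8] found, in a related stopping problem, that overestimating a threshold is much more harmful than underestimating it. The model, the ordering of the two policies and the results reproved here are due to [1]. Our contribution is the proofs, which use no result of [1] or [2].

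Section 2 sets out the model and verifies the optimal policy. Section 3 proves the comparison theorem, using only the definitions of the two policies. Section 4 treats exponential prices, and Section 5 concludes.

## 2 A stochastic inventory control problem

Fix a discount factor $\beta\in(0,1)$ and an initial inventory $x_0\ge 0$. At stage $t$ the seller sees a price $P_t$, sells $u_t\in[0,x_{t-1}]$, and pays to hold the remainder $x_t=x_{t-1}-u_t$. The problem is

$$
\text{SIC:}\qquad \max\ \sum_{t=1}^\infty \beta^{t-1}\,\mathbb E\big[P_tu_t-C(x_t)\big],
$$

where $u_t$ is a measurable function of $P_1,\dots,P_t$. We work under the following assumptions.

**Assumption 1.** The prices $P_t$ are independent copies of a random variable $P$ with $\mathbb E|P|<\infty$.

**Assumption 2.** The cost $C:\mathbb R_+\to\mathbb R_+$ is increasing, strictly convex and continuously differentiable, with $C(0)=0$. Its derivative $c$ is unbounded.

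Since $0\le x_t\le x_0$, the series in SIC converges absolutely for every policy.

Consider a seller who plans as though prices were distributed as an integrable random variable $Q$. Put

$$
g_Q(p)=\beta\,\mathbb E[\max\{Q,p\}]-p .
$$

The difference quotients of $g_Q$ lie in $[-1,-(1-\beta)]$, so $g_Q$ is a continuous decreasing bijection of $\mathbb R$. With $(z)_+=\max\{z,0\}$, define the *critical price*, the *target inventory* and the *sales policy* by

$$
p_Q(y)=g_Q^{-1}(c(y)),\qquad
w_Q(p)=c^{-1}\big(\max\{c(0),g_Q(p)\}\big),\qquad
u_Q(x,p)=\big(x-w_Q(p)\big)_+ .
$$

Equivalently, $x-u_Q(x,p)$ is $c^{-1}$ applied to the projection of $g_Q(p)$ onto $[c(0),c(x)]$, which is the form used in [1]. For $y\ge0$,

$$
y\ge w_Q(p)\iff c(y)\ge g_Q(p)\iff p\ge p_Q(y). \tag{1}
$$

The amount sold and the resulting inventory path are therefore

$$
u_Q(x,p)=\int_0^x \mathbf 1\{p\ge p_Q(y)\}\,dy,
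\qquad
x_t=\min\{x_0,w_Q(P_1),\dots,w_Q(P_t)\}. \tag{2}
$$

The next result is [1, Proposition 1], where prices are taken to be bounded. It explains the choice of $u_Q$ and is not used in later proofs.

**Proposition 1.** *Under Assumptions 1 and 2, the policy $u_P$ is optimal for SIC, and the optimal value is $W(x_0)$, where*

$$
W(x)=\int_0^x\mathbb E[\max\{P,p_P(y)\}]\,dy .
$$

*Moreover, $u_P(x,p)$ maximizes $pu-C(x-u)+\beta W(x-u)$ over $u\in[0,x]$.*

*Proof.* Integrating the identity $g_P(p_P(y))=c(y)$ gives $\beta W(w)-C(w)=\int_0^w p_P(y)\,dy$. Hence, for $0\le w\le x$,

$$
p(x-w)-C(w)+\beta W(w)=\int_0^w p_P(y)\,dy+\int_w^x p\,dy\le\int_0^x\max\{p,p_P(y)\}\,dy .
$$

By (1), equality holds at $w=\min\{x,w_P(p)\}$, which proves the last assertion.

For any policy, substitute $(x,w,p)=(x_{t-1},x_t,P_t)$. As $P_t$ is independent of $x_{t-1}$, taking expectations gives

$$
\mathbb E[P_tu_t-C(x_t)]\le \mathbb E[W(x_{t-1})]-\beta\,\mathbb E[W(x_t)],
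$$

with equality for $u_P$. Multiply by $\beta^{t-1}$ and sum. Since $W$ is bounded on $[0,x_0]$, the right-hand side telescopes to $W(x_0)$. ∎

Now fix price samples $q_1,\dots,q_N$ with mean $\bar q$. The SAA policy takes $Q$ to have their empirical distribution, and the MPC policy takes $Q=\bar q$. Using subscripts S and M for these choices,

$$
g_{\rm S}(p)=\frac{\beta}{N}\sum_{i=1}^N\max\{q_i,p\}-p\ \ge\ \beta\max\{\bar q,p\}-p=g_{\rm M}(p).
$$

It follows, as noted in [1], that

$$
w_{\rm M}\le w_{\rm S}\qquad\text{and}\qquad u_{\rm M}\ge u_{\rm S}. \tag{3}
$$

## 3 Out-of-sample performance

Keep the sample fixed, and let $\bar V_{\rm S}(x_0)$ and $\bar V_{\rm M}(x_0)$ be the objective values of the two policies in SIC under the true prices.

**Assumption 3.** The price $P$ is nonnegative.

We now prove the main theorem. When $P$ has a density $f$, the expectation in (4) is $\int_{p_{\rm S}(y)}^\infty pf(p)\,dp$, and the statement is [1, Proposition 7].

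**Proposition 2.** *Under Assumptions 1–3, if*

$$
c(y)\ \ge\ \beta\,\mathbb E\big[P\,\mathbf 1\{P\ge p_{\rm S}(y)\}\big]\qquad\text{for all }y\in[0,x_0], \tag{4}
$$

*then $\bar V_{\rm M}(x_0)\ge\bar V_{\rm S}(x_0)$.*

*Proof.* Let $R(x)=\mathbb E[P\,u_{\rm S}(x,P)]$ be the expected one-stage revenue of SAA from inventory $x$, and let $G=C-\beta R$. By (2) and Tonelli's theorem,

$$
G(x)=\int_0^x\Big(c(y)-\beta\,\mathbb E\big[P\,\mathbf 1\{P\ge p_{\rm S}(y)\}\big]\Big)\,dy ,
$$

so (4) makes $G$ nondecreasing on $[0,x_0]$.

Run both policies on the same prices. By (2) and (3), their inventories satisfy $x_t^{\rm M}\le x_t^{\rm S}$ for all $t$. Since $P_t$ is independent of earlier prices, the expected revenue of SAA at stage $t$ equals $\mathbb E[R(x^{\rm S}_{t-1})]$. That of MPC is at least $\mathbb E[R(x^{\rm M}_{t-1})]$, because $u_{\rm M}\ge u_{\rm S}$ and $P_t\ge0$. As $R$ and $C$ are bounded on $[0,x_0]$, we may shift the index of the revenue terms to obtain

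$$
\begin{aligned}
\bar V_{\rm M}(x_0)
&\ge\sum_{t=1}^\infty\beta^{t-1}\,\mathbb E\big[R(x^{\rm M}_{t-1})-C(x^{\rm M}_t)\big]
=R(x_0)-\sum_{t=1}^\infty\beta^{t-1}\,\mathbb E\big[G(x^{\rm M}_t)\big],\\
\bar V_{\rm S}(x_0)
&=\sum_{t=1}^\infty\beta^{t-1}\,\mathbb E\big[R(x^{\rm S}_{t-1})-C(x^{\rm S}_t)\big]
=R(x_0)-\sum_{t=1}^\infty\beta^{t-1}\,\mathbb E\big[G(x^{\rm S}_t)\big].
\end{aligned}
$$

Since $G(x_t^{\rm M})\le G(x_t^{\rm S})$ for every $t$, the result follows. ∎

The proof also bounds the gap. Keeping the exact first-stage revenue of MPC shows that, under the same hypotheses,

$$
\bar V_{\rm M}(x_0)-\bar V_{\rm S}(x_0)\ \ge\ \mathbb E\big[P\,\big(u_{\rm M}(x_0,P)-u_{\rm S}(x_0,P)\big)\big].
$$

If $x_0>0$, then at a price strictly between $p_{\rm M}(x_0)$ and $p_{\rm S}(x_0)$, MPC sells some stock and SAA sells none. MPC is therefore strictly better if, in addition, the event $\max\{0,p_{\rm M}(x_0)\}<P<p_{\rm S}(x_0)$ has positive probability.

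## 4 Exponentially distributed prices

Let $C(x)=\frac12x^2$ and $x_0=1$, and let $P$ be exponential with mean 1. Condition (4) then fails at $y=0$, but the policies can still be compared after averaging over the sample. The first assertion below is [1, Proposition 8]. Boundedness for MPC is also stated in [1], with details for $N=2$.

**Proposition 3.** *In this setting, fix $N\ge2$ and let $q_1,\dots,q_N$ be independent copies of $P$, independent of the prices. Then, with expectations taken over the sample,*

$$
\lim_{\beta\to1}\mathbb E[\bar V_{\rm S}(1)]=-\infty,
\qquad\text{while}\qquad
-\tfrac32\le\mathbb E[\bar V_{\rm M}(1)]\le2\quad\text{for all }\beta\in(0,1).
$$

*Proof.* Fix the sample and one of the policies, and write $\rho(y)$ for its critical price. Let $F(r)=1-e^{-(r)_+}$, and let $\tau(y)$ be the first $t$ with $P_t\ge\rho(y)$. For $y\in[0,1)$, (1) and (2) show that $x_t>y$ exactly when $\tau(y)>t$, an event of probability $F(\rho(y))^t$. Hence

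$$
u_t=\int_0^1\mathbf 1\{\tau(y)=t\}\,dy,\qquad C(x_t)=\int_0^1y\,\mathbf 1\{\tau(y)>t\}\,dy .
$$

The value of the policy is therefore $A-K$, where

$$
A=\int_0^1\mathbb E\big[\beta^{\tau(y)-1}P_{\tau(y)}\big]\,dy,\qquad
K=\int_0^1 y\,h_\beta(\rho(y))\,dy,\qquad
h_\beta(r)=\frac{F(r)}{1-\beta F(r)} .
$$

On $[0,1]\times\mathbb R$, the function $h_\beta(r)$ is continuous and nondecreasing in both arguments, and $h_1(r)=e^{(r)_+}-1$.

Suppose $Q\le b$ for a constant $b\ge0$. Then $g_Q(b)\le0\le c(y)$, so $p_Q(y)\le b$. Since $\mathbb E[P_{\tau(y)}]=1+(\rho(y))_+$, it follows that

$$
0\le A\le1+b,\qquad 0\le K\le\tfrac12(e^b-1). \tag{5}
$$

For MPC take $b=\bar q$. We have $\mathbb E[\bar q]=1$ and $\mathbb E[e^{\bar q}]=(1-1/N)^{-N}\le4$, so (5) gives the stated bounds.

For SAA take $b=\sum_iq_i$, so that $\mathbb E[A]\le1+N$. For $y\in[0,1]$ and $p=p_{\rm S}(y)$,

$$
1\ge y=\frac\beta N\sum_{i=1}^N(q_i-p)_+-(1-\beta)p\ \ge\ \frac\beta N(q_1-p)-(1-\beta)p .
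$$

Thus $p_{\rm S}(y)\ge r_\beta:=(\beta q_1-N)/(\beta+N(1-\beta))$, and so $K\ge\frac12h_\beta(r_\beta)$. As $\beta\to1$ we have $r_\beta\to q_1-N$, and Fatou's lemma gives

$$
\liminf_{\beta\to1}\mathbb E[K]\ \ge\ \frac12\int_N^\infty\big(e^{q-N}-1\big)e^{-q}\,dq=\infty .
$$

Hence $\mathbb E[A-K]\to-\infty$. ∎

## 5 Conclusions

The comparison theorem of Keehan, Philpott and Anderson reduces to the monotonicity of one explicit function, the net holding cost $C-\beta R$. Under their condition, and for independent, identically distributed, nonnegative prices with finite mean, carrying less stock can only lower this cost. Selling more from a given stock can only raise the current revenue. MPC does both, so its out-of-sample value is at least that of SAA.

## References

[1] D. S. T. Keehan, A. B. Philpott and E. J. Anderson. Sample average approximation and model predictive control for inventory optimization. Preprint, Optimization Online, May 2023.

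[2] D. S. T. Keehan, A. B. Philpott and E. J. Anderson. On the out-of-sample performance of stochastic dynamic programming and model predictive control. *INFORMS Journal on Optimization*, doi:10.1287/ijoo.2024.0060. Numbering follows arXiv:2506.23097.

[3] A. Shapiro. On complexity of multistage stochastic programs. *Operations Research Letters*, 34(1):1–8, 2006.

[4] A. F. Veinott, Jr. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Science*, 12(3):206–222, 1965.

[5] A. Muharremoglu and J. N. Tsitsiklis. A single-unit decomposition approach to multiechelon inventory systems. *Operations Research*, 56(5):1089–1103, 2008.

[6] D. P. Bertsekas. *Dynamic Programming and Optimal Control*. Athena Scientific, 1995.

[7] I. David and O. Levi. Asset-selling problems with holding costs. *International Journal of Production Economics*, 71(1–3):317–321, 2001.

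[8] D. Russo, A. Zeevi and T. Zhang. Learning to stop with surprisingly few samples. arXiv:2102.10025, 2021.
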